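# A Short Proof of the Regret Bound for HORSE.C

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the regret bound of Maillard [2012] for HORSE.C, an algorithm that allocates samples among the cells of a partition while searching each cell for its largest and smallest variance. The algorithm, its tuning and the confidence level are unchanged. A sorting argument bounds the regret by a sum of estimation errors, and the pigeonhole principle bounds this sum. We need neither a count of visits to suboptimal nodes nor a packing argument, and the only external tool is the Hoeffding–Azuma inequality. The proof also shows that the bound holds with the near-optimality dimension replaced by zero.

## 1 Introduction

In this paper, we return to the model of curiosity-driven learning of Maillard [2012]. It extends active learning in multi-armed bandits (see Antos et al. [2010], Carpentier et al. [2011] and, more recently, Aznag et al. [2023]) to arms that are continuous regions.

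**Motivation.** The only earlier proof of the HORSE.C bound that we know is the original one. It adapts the analysis of HOO by Bubeck et al. [2011]: it bounds the visits to every suboptimal node, counts the near-optimal nodes by packing, and deduces the accuracy of the estimates at every round. It ends with the over-sampling argument of Carpentier et al. [2011]. However, the regret is cumulative, so accuracy on average is enough. Moreover, the stated bound already pays for all the nodes at a given depth, so there is no need to separate the good ones from the bad ones.

**Contribution.** We turn these two remarks into a proof that uses one confidence event and is deterministic afterwards. Several ingredients are classical:

- summing confidence widths by pigeonhole (Jaksch et al. [2010], Russo and Van Roy [2014]);
- working at a single resolution (Kleinberg [2004]);
- describing HOO as a max-min over paths (as in Grill et al. [2015]);
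- exchange arguments for minimax allocation (Ibaraki and Katoh [1988]).

We add a version of the over-sampling argument that treats a whole window of rounds at once. We also add a monotonicity property that lets a single count control both alternating searches.

**Outline.** Sections 2, 3 and 4 recall the setting, the assumptions and the algorithm, all due to Maillard [2012]. Section 5 states the results, and Appendices A and B contain the complete proofs.

## 2 Setting: Allocation of samples over a fixed partition

Sampling at a point $x\in\mathcal X$ returns, given the past, a vector of $[0,1]^d$ with unknown law $\nu(x)$. We write $\mu(x)$ for its mean and $\rho(x)\in[0,d]$ for the trace of its covariance. The samples are $(X_1,Y_1),(X_2,Y_2),\dots$. For $v\subset\mathcal X$, let $N_s(v)$ be the number of indices $i\le s$ with $X_i\in v$, and let $\rho^+(v)=\sup_v\rho$ and $\rho^-(v)=\inf_v\rho$.

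**Goal.** A partition $\mathcal P$ of $\mathcal X$ into $p$ cells and a parameter $\lambda\ge0$ are given. The loss of a cell $R$ of volume $|R|$ holding $m$ samples, and the loss of an integer allocation $n=\{n(R)\}_{R\in\mathcal P}$, are

$$\mathcal L_R(m)=\frac{\rho^+(R)}{m}+\lambda|R|\big(\rho^+(R)-\rho^-(R)\big),\qquad \mathfrak L(n)=\max_{R\in\mathcal P}\mathcal L_R(n(R)),$$

with $\mathcal L_R(0)=\infty$.

**Regret.** Let $n_t^*$ be any minimizer of $\mathfrak L$ among the allocations of $t$ samples. The regret is

$$\mathfrak R_T=\sum_{t=p}^T r_t,\qquad r_t=\mathfrak L(N_t)-\mathfrak L(n_t^*)\ge0 .$$

It vanishes when $p=1$, so we take $p\ge2$.

## 3 Assumptions

**Unknown distribution.** There are metrics $\ell_1,\ell_2$ such that $\|\mu(x)-\mu(x')\|\le\ell_1(x,x')$ and $|\rho(x)-\rho(x')|\le\ell_2(x,x')$ for all $x,x'$.

**Hierarchy.** An infinite binary tree of measurable regions with root $\mathcal X$ is given. Each node is partitioned by its two children, and the cells of $\mathcal P$ are nodes. We always write $h_0$ for the depth of the cell $R$ under consideration.

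**Exponential decays.** A node $v$ of depth $h$ has volume at most $c\gamma^h$, $\ell_1$-diameter $d_1(v)\le c_1\gamma_1^h$, and $\ell_2$-diameter at most $c_2\gamma_2^h$, where $\gamma_1^2\le\gamma_2<1$. We set

$$w_h=2c_2\gamma_2^h+c_1^2\gamma_1^{2h},\qquad\text{so that}\qquad w_{h+j}\le\gamma_2^j\,w_h .$$

Maillard [2012] also assumes sub-Gaussian noise, diagonal covariances, and lower bounds on volumes and diameters (such as $c_2'\gamma_2^h$ for $\ell_2$). We do not use these.

## 4 Allocation algorithm

### 4.1 Upper and lower estimates

For $\delta\in(0,1]$, let

$$\delta_{m,s}=\frac{6\delta}{\pi^2m^2(2s+1)\,p\,s^3},\qquad \Lambda_{m,s}=\ln(2d/\delta_{m,s}).$$

Consider a node $v$ inside a cell $R$ at time $s$, that is, after $s$ samples. Write $n=N_s(v)$ and $\Lambda=\Lambda_{N_s(R),s}$. With sums running over the $n$ samples in $v$, define

$$\hat\sigma^2=\frac1n\sum\|Y_i\|^2-\Big\|\frac1n\sum Y_i\Big\|^2,\qquad \beta=(1+2\sqrt d)\sqrt{\frac{d\Lambda}{2n}},\qquad D=\sup_{x\in v}\frac1n\sum\ell_2(X_i,x),$$

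$$U_s(v)=\hat\sigma^2+\beta+\frac{d\Lambda}{2n}+D,\qquad L_s(v)=\hat\sigma^2-\beta-d_1(v)^2-D .$$

If $n=0$, then $U_s(v)=\infty$ and $L_s(v)=-\infty$.

### 4.2 The HORSE.C procedure

The algorithm grows a finite tree $\mathcal T_s$, whose leaves are initially the cells. On leaves, $\hat\rho_s^+=U_s$ and $\hat\rho_s^-=L_s$. On a node $v$ with children $v',v''$,

$$\hat\rho_s^+(v)=\min\big\{U_s(v),\max\{\hat\rho_s^+(v'),\hat\rho_s^+(v'')\}\big\},\qquad \hat\rho_s^-(v)=\max\big\{L_s(v),\min\{\hat\rho_s^-(v'),\hat\rho_s^-(v'')\}\big\}.$$

At each time $s=0,1,\dots$ it proceeds as follows, breaking ties arbitrarily.

1. Select a cell $R_s$ that maximizes
$$\hat{\mathcal L}_s(R)=\frac{\hat\rho_s^+(R)}{N_s(R)}+\lambda|R|\big(\hat\rho_s^+(R)-\hat\rho_s^-(R)\big),$$
where an unsampled cell has value $\infty$.
2. Descend from $R_s$ to a leaf. If $N_s(R_s)$ is odd, always move to the child with the largest $\hat\rho_s^+$ (the *search of sign* $+$). Otherwise, always move to the child with the smallest $\hat\rho_s^-$ (the *search of sign* $-$).
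3. Expand this leaf, choose one of its children by the same rule, and take $X_{s+1}$ in that child. The position of the point within the child plays no role below.

The first $p$ samples go to distinct cells. Also, by induction, no leaf ever holds two samples: the expanded leaf has an unsampled child, and step 3 chooses such a child.

## 5 Performance analysis of the HORSE.C algorithm

Given $k$ and $t$, write $\Lambda=\Lambda_{k,t-1}$ and define

$$N_{h_0}(h,k)=\frac{1}{C(c_2'\gamma_2^h)^{-d_\rho}}\Big(k-2^{h-h_0}\big[2+4\sqrt d+\sqrt{d\Lambda/2}\big]^2\frac{d\Lambda}{2w_h^2}\Big),$$

$$B(h_0,k,\delta_{k,t-1})=\min_{h\ge h_0}\Big\{w_h+2(1+2\sqrt d)\sqrt{\frac{d\Lambda}{2N_{h_0}(h,k)}}+\frac{d\Lambda}{2N_{h_0}(h,k)}\Big\}.$$

The minimum runs over the depths at which the expression is defined, namely those with $N_{h_0}(h,k)>0$. We call them *admissible*, and set $B=\infty$ if there is none. In Maillard [2012], $d_\rho$ is the largest near-optimality dimension of $\pm\rho$ on a cell, and $C$ is an unspecified constant that depends on this dimension and on the constants of the tree (Lemma 9 there). Here $d_\rho$ may be any nonnegative number.

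**Theorem 1 (Maillard [2012], Theorem 1)** *Under the assumptions of Section 3, there is a constant $C$, depending only on $c_1,c_2,c_2',\gamma_2$ and $d_\rho$, with the following property. For every $\delta\in(0,1]$, with probability higher than $1-2\delta$, HORSE.C satisfies for all $T$*

$$\mathfrak R_T\le\sum_{t=p}^Tb_t,\qquad b_t=\max_{R\in\mathcal P}\Big(\frac1{n_t^*(R)}+2\lambda c\gamma^{h_0}\Big)B\big(h_0,n_t^*(R),\delta_{n_t^*(R),t-1}\big).$$

The term $b_t$ is infinite when some $n_t^*(R)$ is too small to admit a depth. We deduce the theorem from a bound that is always finite and has explicit constants. Let $\bar\Lambda_t=\Lambda_{2t,2t}$, which exceeds $2$, and

$$E(h_0,k,t)=\min_{h\ge h_0}\Big\{w_h+4K\sqrt{2^{h-h_0}\bar\Lambda_t/k}\Big\},\qquad\text{where } K=w_0+4d\max\{1,\bar\Lambda_t/k\}.$$

**Proposition 1 (Regret over a window)** *With probability higher than $1-2\delta$, for all $t\ge p$,*

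$$\frac1t\sum_{s=t}^{2t-1}r_s\le3\max_{R\in\mathcal P}\Big(\frac1{n_t^*(R)}+2\lambda|R|\Big)E\big(h_0,n_t^*(R),t\big).$$

The proof has three parts. Lemma 1 provides the confidence event, Lemma 2 bounds the sum of the estimation errors in one cell, and a sorting argument bounds the regret by these sums. Theorem 1 then follows by comparing $E$ with $B$.

To see the order of magnitude, let $\alpha=\ln2/\ln(1/\gamma_2)$. For $k\ge\bar\Lambda_t$, balancing the two terms of $E$ gives $E(h_0,k,t)=O\big((\bar\Lambda_t/k)^{1/(2+\alpha)}\big)$.

## 6 Discussion

The near-optimality dimension plays no role in Theorem 1, because admissibility already requires enough samples to cover all $2^{h-h_0}$ nodes at depth $h$.

Our constant $C$ is very large, and we do not claim that it equals the packing constant of the original proof. It serves only for an initial segment of rounds whose length does not depend on $T$. Proposition 1 does not involve it, and for every $C>0$ the quantity $E$ is at most an explicit multiple of $B$ (see the final remark).

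The original proof passes through a bound on each individual $r_t$. This intermediate claim is not part of the theorem, and we neither use nor prove it.

## References

- A. Antos, V. Grover, and C. Szepesvári. Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411:2712–2728, 2010.
- A. Aznag, R. Cummings, and A. N. Elmachtoub. An active learning framework for multi-group mean estimation. In *NeurIPS*, 2023. See also arXiv:2505.14882.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.
- S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12:1655–1695, 2011.
- A. Carpentier, A. Lazaric, M. Ghavamzadeh, R. Munos, and P. Auer. Upper-confidence-bound algorithms for active learning in multi-armed bandits. In *ALT*, pages 189–203, 2011.
- J.-B. Grill, M. Valko, and R. Munos. Black-box optimization of noisy functions with unknown smoothness. In *NIPS*, 2015.
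- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.
- T. Ibaraki and N. Katoh. *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. In *NIPS*, 2004.
- O.-A. Maillard. Hierarchical optimistic region selection driven by curiosity. In *NIPS*, pages 1448–1456, 2012.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39:1221–1243, 2014.

## A Technical details: One confidence event

To treat both searches in a cell $R$ together, we set

$$U_s^+=U_s,\qquad F_s^+=\hat\rho_s^+(R),\qquad f^+=\rho^+(R),$$
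$$U_s^-=d-L_s,\qquad F_s^-=d-\hat\rho_s^-(R),\qquad f^-=d-\rho^-(R).$$

All these quantities are nonnegative, since $\hat\sigma^2$ and $\rho$ lie in $[0,d]$. The *errors* of the cell are $e_s^\pm=F_s^\pm-f^\pm$. Unrolling the recursion of Section 4.2 gives

$$F_s^\pm=\max_\pi\,\min_{u\in\pi}U_s^\pm(u),\tag{1}$$

where $\pi$ ranges over the paths from $R$ down to a leaf of $\mathcal T_s$. The search of sign $\pm$ follows a maximizing path.

We use the following inequality (Hoeffding [1963], Azuma [1967]). If $\xi_1,\dots,\xi_n$ are adapted to a filtration $(\mathcal F_i)$ and lie in a fixed interval of length $l$, then for all $\eta>0$

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\big(\xi_i-\mathbb E[\xi_i\mid\mathcal F_{i-1}]\big)\Big|>l\eta\Big)\le2e^{-2n\eta^2}.$$

**Lemma 1** *On an event $\Omega$ of probability higher than $1-2\delta$, the following hold for every cell $R$, every $s\ge p$ and both signs, with $m=N_s(R)$.*

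*(a) $e_s^\pm\ge0$.*

*(b) If a node $v\subset R$ of depth $h$ satisfies $2^{h-h_0}\le m$ and $n=N_s(v)\ge\Lambda_{m,s}$, then $U_s^\pm(v)\le f^\pm+w_h+4d\sqrt{\Lambda_{m,s}/n}$.*

**Proof: Step 1. One node.** Fix a node $v$ and integers $1\le n\le m$, and let $\eta=\sqrt{\Lambda_{m,m}/(2n)}$. Variances are invariant under translation, so we may assume that $Y_i\in[-\frac12,\frac12]^d$. A bar denotes an average over the first $n$ samples in $v$.

Each $X_i$ is chosen before $Y_i$ is drawn, so the inequality above applies to the successive samples in $v$ (padded with zeros if there are fewer than $n$). Apply it to each coordinate, with $l=1$, and to its square, with $l=\frac14$. Outside an event of probability at most $4de^{-\Lambda_{m,m}}=2\delta_{m,m}$, if $v$ receives $n$ samples then

$$\Big|\overline{\|Y\|^2}-\bar\rho-\overline{\|\mu\|^2}\Big|\le\frac{d\eta}4\qquad\text{and}\qquad\Big|\|\bar Y\|^2-\|\bar\mu\|^2\Big|\le d\eta .$$

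The second bound uses $|a^2-b^2|\le|a-b|$ on $[-\frac12,\frac12]$. Since $\overline{\|\mu\|^2}-\|\bar\mu\|^2=\overline{\|\mu-\bar\mu\|^2}\in[0,d_1(v)^2]$, we obtain

$$\bar\rho-\tfrac54d\eta\le\hat\sigma^2\le\bar\rho+d_1(v)^2+\tfrac54d\eta.\tag{2}$$

**Step 2. Union bound.** In each cell $R$, fix an infinite branch whose nodes satisfy $\rho^+(v)=\rho^+(R)$, and one whose nodes satisfy $\rho^-(v)=\rho^-(R)$. For each $m$, consider the nodes of these branches down to depth $h_0+m$, together with all nodes of $R$ such that $2^{h-h_0}\le m$. This is a deterministic family of at most $4m-1$ nodes. Let $\Omega$ be the event that (2) holds for all $R$ and $m$, all these nodes, and all $n\le m$ that the node reaches. Its complement has probability at most

$$p\sum_{m\ge1}(4m-1)\,m\cdot2\delta_{m,m}=\frac{12\delta}{\pi^2}\sum_{m\ge1}\frac{4m-1}{m^4(2m+1)}<\frac{12\delta}{\pi^2}\sum_{m\ge1}\frac1{m^2}=2\delta .$$

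**Step 3. Consequences.** As $s\ge m$, (2) remains true with $\eta=\sqrt{\Lambda_{m,s}/(2n)}$. For this value, $2d\eta\le\beta\le3d\eta$.

Below $R$, the tree $\mathcal T_s$ has depth at most $h_0+m$. Hence its sampled nodes on the first branch satisfy $U_s(v)\ge\bar\rho+D\ge\rho^+(v)=\rho^+(R)$. Those on the second satisfy $L_s(v)\le\bar\rho-D\le\rho^-(v)=\rho^-(R)$. Unsampled nodes have $U_s^\pm=\infty$, so (1) gives (a).

For (b), combine (2) with $\rho^-(R)\le\bar\rho\le\rho^+(R)$ and $D+d_1(v)^2\le w_h$. This gives $U_s^\pm(v)\le f^\pm+w_h+\frac{17}4d\eta+d\eta^2$. Since $\eta\le1/\sqrt2$, the last two terms sum to at most $5d\eta\le4d\sqrt{\Lambda_{m,s}/n}$. $\square$

## B Main regret bound

The rest of the argument is deterministic and takes place on $\Omega$.

### B.1 Summing the errors in one cell

**Lemma 2** *Let $S$ consist of $q$ successive times at which the cell $R$ is selected, all satisfying $s<2t$ and $N_s(R)\ge k\ge1$. Then, for both signs,*

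$$\sum_{s\in S}e_s^\pm\le(q+k)\,E(h_0,k,t).$$

**Proof:** Assume $q\ge1$, fix a sign and omit it from the notation. Let $h$ attain the minimum in $E$, and put $J=2^{h-h_0}$. For $s\in S$, the definitions give

$$e_s\le F_s\le U_s(R)\le d+3d\sqrt{\frac{\bar\Lambda_t}{2k}}+\frac{d\bar\Lambda_t}{2k}+w_0\le K.\tag{3}$$

If $J>k$, then $E\ge K$ and we are done, so assume $J\le k$. For $s\in S$, let $v_s$ be the node of depth $h$ that contains $X_{s+1}$, and set

$$n_s=N_s(v_s),\qquad z_s=K\min\Big\{1,\sqrt{\bar\Lambda_t/n_s}\Big\}.$$

If $n_s<\bar\Lambda_t$, then $e_s\le K=z_s$. In Steps 1 and 2 we may therefore assume $n_s\ge\bar\Lambda_t>2$. Then $v_s$ is not contained in a leaf, so it lies on the path followed at time $s$.

**Step 1. The search at time $s$ has our sign.** By (1) and Lemma 1(b),

$$e_s\le U_s(v_s)-f\le w_h+z_s .$$

**Step 2. The search at time $s$ has the other sign.** Suppose that $s$ has a successor $s'$ in $S$. The searches alternate, so Step 1 applies to $s'$.

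Once a node $u$ has been sampled, the product $N_s(u)U_s(u)$ never decreases with time. Indeed, a new value $Y$ increases $n\hat\sigma^2$ by $\frac n{n+1}\|Y-\bar Y\|^2\in[0,d]$. Thus both $n\hat\sigma^2$ and $n(d-\hat\sigma^2)$ are nondecreasing, and so are $n\beta$, $\Lambda$, $nD$ and $nd_1(u)^2$.

Let $\pi$ attain the maximum in (1) at time $s$. If $v_s\in\pi$, then $e_s\le w_h+z_s$ as in Step 1. Otherwise $\pi$ still ends at a leaf at time $s'$. Any node of $\pi$ that received $X_{s+1}$ is then an ancestor of $v_s$, so it already held at least $n_s$ samples. Hence $U_s(u)\le(1+1/n_s)U_{s'}(u)$ for all $u\in\pi$. By (1) and (3), $F_s\le F_{s'}+K/n_s\le F_{s'}+z_s$. In both cases,

$$e_s\le w_h+z_s+z_{s'} .$$

**Step 3. Pigeonhole.** If a node occurs $a$ times among the $v_s$, the corresponding $n_s$ are distinct nonnegative integers. Their $z_s$ thus sum to at most $3K\sqrt{\bar\Lambda_ta}$. There are $J$ nodes, so the Cauchy–Schwarz inequality gives $\sum_Sz_s\le3K\sqrt{J\bar\Lambda_tq}$. Using (3) for the last element of $S$, we get

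$$\sum_{s\in S}e_s\le qw_h+2\sum_{s\in S}z_s+K\le qw_h+7K\sqrt{J\bar\Lambda_tq}.$$

We conclude with $\sqrt q\le(q+k)/(2\sqrt k)$. $\square$

### B.2 Proof of Proposition 1

Fix $t\ge p$, and write $k_R=n_t^*(R)\ge1$, $W_R=1/k_R+2\lambda|R|$ and $E_R=E(h_0,k_R,t)$.

**Step 1. Surplus times.** Call $s$ a *surplus time* if $N_s(R_s)\ge k_{R_s}$. At most $\sum_Rk_R=t$ times are not surplus times. Hence the first $t$ surplus times, numbered $s_t<\dots<s_{2t-1}$, satisfy $p\le s_j\le j$. Let $q_R$ be the number of them at which $R$ is selected, so that $\sum_Rq_R=t$. These $q_R$ times are successive selections of $R$.

For $s=s_j$, put $R=R_s$, $m=N_s(R)$ and $\theta_j=\mathcal L_R(m+1)$. Further samples cannot increase the loss. With Lemma 1(a) and the selection rule, this gives

$$\mathfrak L(N_j)\le\mathfrak L(N_s)\le\hat{\mathcal L}_s(R)\le\mathcal L_R(m)+\Big(\frac1{k_R}+\lambda|R|\Big)e_s^++\lambda|R|\,e_s^- .$$

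Moreover, $\mathcal L_R(m)-\theta_j\le d/k_R^2\le W_RE_R$. We sum over $j$ and apply Lemma 2 in each cell:

$$\sum_{j=t}^{2t-1}\big(\mathfrak L(N_j)-\theta_j\big)\le\sum_R(2q_R+k_R)W_RE_R\le3t\max_RW_RE_R .$$

**Step 2. Sorting.** Renumber the $\theta_j$ so that $\theta_t\ge\dots\ge\theta_{2t-1}$. All of them are at most $\mathfrak L(n_t^*)$. It remains to show that $\theta_j\le\mathfrak L(n_j^*)$.

Suppose that $\theta_j>\mathfrak L(n_j^*)$, and let $a(R)$ be the number of terms among $\theta_t,\dots,\theta_j$ that come from $R$.

- If $a(R)=0$, then $\mathcal L_R(n_j^*(R))<\theta_j\le\mathfrak L(n_t^*)$.
- If $a(R)\ge1$, these terms are values of $\mathcal L_R$ at distinct integers larger than $k_R$. Hence $\mathcal L_R(k_R+a(R))\ge\theta_j>\mathcal L_R(n_j^*(R))$. This forces $\rho^+(R)>0$ and $n_j^*(R)-a(R)>k_R$. Therefore $\mathcal L_R(n_j^*(R)-a(R))<\mathcal L_R(k_R)\le\mathfrak L(n_t^*)$.

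The allocation $n_j^*-a$ thus has a smaller loss than $n_t^*$ and uses only $j-(j-t+1)=t-1$ samples. Adding a sample anywhere contradicts the optimality of $n_t^*$. $\square$

### B.3 Proof of the main Theorem

Choose integers $j\ge0$ and $t_0\ge2$, and then $C$, such that

$$\gamma_2^j\le\frac1{24},\qquad 2\sqrt{\frac{6\cdot2^j}{\ln t_0}}\le\frac1{96(w_0+4)},\qquad C\ge16\,t_0^2\,(c_2')^{d_\rho}.$$

With $G=\pi^2dp/(3\delta)\ge3$, we have $e^{\Lambda_{m,s}}=Gm^2s^3(2s+1)$. For $t\ge2$ and $k\ge1$, this gives $e^{\Lambda_{k,t-1}}\ge Gt$ and $e^{\bar\Lambda_t}\le160\,Gt^6\le(Gt)^6$. Therefore

$$\Lambda_{k,t-1}\ge\ln(3t)\qquad\text{and}\qquad\bar\Lambda_t\le6\Lambda_{k,t-1}.\tag{4}$$

**Step 1. Comparing $E$ with $B$.** Let $t\ge t_0$, $k=n_t^*(R)$ and $\Lambda=\Lambda_{k,t-1}$. An admissible depth $h$ satisfies $k>2^{h-h_0}\big(d\Lambda/(2w_h)\big)^2$. By (4),

$$y:=\sqrt{\frac{2^{h+j-h_0}\bar\Lambda_t}{k}}\le\frac{2w_h}d\sqrt{\frac{6\cdot2^j}{\Lambda}}\le\frac{w_h}{96(w_0+4d)} .$$

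In particular $y\le1$, so $\bar\Lambda_t\le k$ and $K=w_0+4d$. Using the depth $h+j$ in $E$, we get $E\le w_{h+j}+4Ky\le w_h/12$. Thus $E\le B/12$, and Proposition 1 gives $\frac1t\sum_{s=t}^{2t-1}r_s\le b_t/4$ for all $t\ge t_1:=\max\{t_0,p\}$.

**Step 2. Rounds $s\ge2t_1$.** Such a round lies in the window $[t,2t-1]$ for every integer $t\in(s/2,s]$. There are at least $s/2$ such integers, and each has $1/t\ge1/s$. Since $r_s\ge0$,

$$\sum_{s=2t_1}^Tr_s\le2\sum_{t=t_1}^T\frac1t\sum_{s=t}^{2t-1}r_s\le\frac12\sum_{t=p}^Tb_t .$$

**Step 3. Rounds $p\le s<2t_1$.** Every cell has been sampled, so $r_s\le\max_R\rho^+(R)\le d$. Some cell has $k=n_s^*(R)\le s/p\le2t_0$. For this cell, the choice of $C$ gives $N_{h_0}(h,k)\le k/(16t_0^2)$ at every depth. Keeping only the last term of $B$, and using $\Lambda_{k,s-1}\ge1$, we find

$$b_s\ge\frac Bk\ge\frac{8d\,t_0^2}{k^2}\ge2d\ge2r_s .$$

These rounds therefore also contribute at most $\frac12\sum_{t=p}^Tb_t$ to $\mathfrak R_T$, which proves the theorem. $\square$

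**Remark.** For every $C>0$ and every $t\ge p$, an admissible depth satisfies $k>8d^2\Lambda\,2^{h-h_0}/w_h^2$. By (4), this gives $2^{h-h_0}\bar\Lambda_t/k\le w_h^2/d^2$. Consequently $E\le\big(1+4w_0+16\max\{1,w_0^2\}\big)B$, with no condition on $C$ or $t$.
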